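# On complex plank theorems and their applications to quasi-weak adherence.

Claude

*Autonomous unpublished manuscript*

## 1. Preliminaries.

This paper extends Ball's complex plank theorem beyond Hilbert space, up to a constant and with the exponent conjugate to the cotype. We obtain it for Banach lattices of finite cotype (in particular $L_1$), for the trace class, and for B-convex spaces of cotype $q>2$. For planks of equal width and $q>2$, we show that it characterizes weak cotype $q$ among all complex Banach spaces.

All Banach spaces are complex. The closed unit balls of $E$ and $E^*$ are $S$ and $S^*$. We fix $2\le q<\infty$ and put $p=q/(q-1)$. The $\varepsilon_j$ are independent random signs, and $\zeta,\zeta_1,\zeta_2,\dots$ are independent and uniform on the unit circle. Constants $c,C>0$ may change from line to line, but never depend on the vectors under consideration or on their number.

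Following Nikaidô [1], who used real scalars, we call $a$ *quasi-weakly adherent* to $A$ if $\inf_{x\in A}|f(x-a)|=0$ for each $f\in E^*$. He deduced Mazur's theorem from the game with pay-off $f(x-a)$. The definition itself concerns the pay-off $|f(x-a)|$, which is not concave in $f$. For this pay-off his minimax theorem yields only a mixed strategy:

$$\max_\mu\min_j\int|f(z_j)|\,d\mu(f)=\min_\lambda\max_{f\in S^*}\sum_j\lambda_j|f(z_j)|.$$

Here $\mu$ is a probability measure on $S^*$ and $\lambda$ is a probability vector. Cotype gives an immediate lower bound for the right side. Our problem is to reach that bound, up to a constant, with a single functional.

Recall that $E$ has *cotype* $q$ if $(\sum\|y_j\|^q)^{1/q}\le C\,\mathbb E\|\sum\varepsilon_jy_j\|$ for all finite families. For $q>2$, it has *weak cotype* $q$ if this holds for families of unit vectors; by [8], this agrees with the usual definition. It is *B-convex* if it does not contain the spaces $\ell_1^n$ uniformly.

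THEOREM 1. *Let $2<q<\infty$. For any complex Banach space $E$, the following are equivalent.*

(a) *$E$ has weak cotype $q$.*

(b) *There is $c>0$ such that, for every $n$ and all unit vectors $x_1,\dots,x_n$,*
$$\max_{f\in S^*}\min_j|f(x_j)|\ge c\,n^{-1/p}.$$

(c) *There is $C$ such that, for all unit vectors $x_j$ and numbers $w_1\ge w_2\ge\dots\ge0$ with $\sum j^{-1/q}w_j\le1$, some $f\in CS^*$ satisfies $|f(x_j)|\ge w_j$ for every $j$.*

(d) *If $a$ is quasi-weakly adherent to $\{x_n\}$ and $0<\|x_1-a\|\le\|x_2-a\|\le\cdots$, then $\sum n^{-1/q}\|x_n-a\|^{-1}=\infty$.*

THEOREM 2. *Let $E$ be one of the following:*

(i) *a complex Banach lattice of cotype $q\ge2$;*

(ii) *the trace class, with $q=2$;*

(iii) *a complex B-convex space of cotype $q>2$.*

*Then there is $C$ such that, for all unit vectors $x_j$ and numbers $w_j\ge0$ with $\sum w_j^p\le1$, some $f\in CS^*$ satisfies $|f(x_j)|\ge w_j$ for every $j$. Consequently, $\sum\|x_n-a\|^{-p}=\infty$ whenever $a\notin\{x_n\}$ is quasi-weakly adherent to $\{x_n\}$.*

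For example, given arbitrary $\varphi_j$ of norm one in $L_1$ and $(w_j)\in\ell_2$, there is a bounded complex function $f$ with $|\int f\varphi_j|\ge|w_j|$ for all $j$.

In any space, the conclusion of Theorem 2 implies
$$\Big(\sum\|y_j\|^q\Big)^{1/q}\le C\sup_{f\in S^*}\sum|f(y_j)|.$$
For $q>2$ this inequality is equivalent to cotype $q$, by Talagrand [10]. Hence, for $q>2$, the plank property characterizes cotype $q$ among lattices and among B-convex spaces.

Since $S^*$ is $w^*$-compact, it suffices to prove (c) and Theorem 2 for finitely many vectors and positive $w_j$.

## 2. A theorem on pure strategies.

Let $E$ have cotype $q_0<\infty$. Fix $1<r<2$ with conjugate exponent $r'>q_0$. Let $z_1,\dots,z_m\in E$, let $v_j\in E^*$ satisfy $v_j(z_j)=1$, and let $\pi_j>0$ with $\sum\pi_j=1$. Put $v_0=0$ and $\pi_0=0$.

A *walk* is a finite sum $M=\sum_t\zeta_tv_{j_t}$, where $j_t\in\{0,\dots,m\}$ is a Borel function of $\zeta_1,\dots,\zeta_{t-1}$. Its *price* is $\Pi=\sum_t\pi_{j_t}$.

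A *gauge* is an operator $R:E^*\to\ell_r^m$ of the form $Rf=(\rho_jf(z_j))_j$ with $\|R\|\le1$. For a gauge $R$ and $D\ge1$, put
$$K_D(f)=\inf\{\|g\|+D\|Rh\|:\ f=g+h\}.$$
Throughout, $\theta=1/48$.

THEOREM 3. *Suppose that*
$$\mathbb E K_D(M)\le A\,D^\theta(\mathbb E\Pi)^{1/2}\tag{1}$$
*for every gauge, every $D\ge1$ and every walk. Then*
$$\max_{f\in S^*}\min_j|f(z_j)|\ge c,$$
*where $c>0$ depends only on $A$, $r$, $q_0$ and the cotype constant.*

We first record a factorization of Maurey's type. Integrals over $\{1,\dots,m\}$ and the norms $\|\cdot\|_t$ refer to $\pi$.

LEMMA 1. *Let $Tf=(f(y_j))_j$, where $y_j$ is a nonzero multiple of $z_j$. If $\|Tf\|_{1/2}\le B\|f\|$ for all $f$, then there is a gauge with $\|Tf\|_{1/2}\le CB\|Rf\|$ for all $f$.*

PROOF. For $d>0$ with $\int d\le1$, put
$$B_t(d)=\sup_{f\in S^*}\|d^{1/t-2}Tf\|_t,\qquad B_t=\inf_dB_t(d).$$
Hölder's inequality gives
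$$\|Tf\|_{1/2}\le\|d^{1/r-2}Tf\|_r,\tag{2}$$
so $0<B_r<\infty$. It also gives $B_1\le B^{1-\vartheta}B_r^\vartheta$, where $1=2(1-\vartheta)+\vartheta/r$.

The operator $u:\ell_\infty^m\to E$, $ub=\sum\pi_jb_jy_j/d_j$, has norm $B_1(d)$. Since $r'>q_0$, Maurey's theorem [11, 11.14] bounds its $r'$-summing norm by $C\|u\|$. Pietsch's theorem then provides $d_1>0$ with $\int d_1=1$ and $\|ub\|\le CB_1(d)\|d_1^{1/r'}b\|_{r'}$. By duality,
$$\|d_1^{-1/r'}d^{-1}Tf\|_r\le CB_1(d)\|f\|.$$

Define $d_2$ by $d_2^{2-1/r}=d\,d_1^{1/r'}$. It is a weighted geometric mean of $d$ and $d_1$, so $\int d_2\le1$. Hence $B_r\le CB_1\le CB^{1-\vartheta}B_r^\vartheta$, and therefore $B_r\le CB$.

Choose $d$ with $B_r(d)\le2B_r$, and put $(Rf)_j=\pi_j^{1/r}d_j^{1/r-2}f(y_j)/B_r(d)$. The lemma follows from (2).

PROOF OF THEOREM 3. We use Jensen's formula
$$\mathbb E\log|a+\zeta b|=\log\max(|a|,|b|).\tag{3}$$

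*The logarithmic pay-off.* Let $f_0$ maximize $\prod|f(z_j)|^{\pi_j}$ on $S^*$. Put
$$Tf=(f(z_j)/f_0(z_j))_j,\qquad L(f)=\int\log|Tf|.$$
Then $L(f_0)=0$ and $L(f)\le\log\|f\|$. For $f\in S^*$ and $t>0$, formula (3) gives
$$\int\log^+|Tf/t|=\mathbb EL(f_0+\zeta f/t)\le1/t.$$
Thus $\pi(|Tf|>et)\le1/t$, and so $\|Tf\|_{1/2}\le4e$. By Lemma 1, we can fix a gauge with $\int|Tf|^{1/2}\le C\|Rf\|^{1/2}$ for all $f$.

It follows that $L(f)\le C+\log\|Rf\|$. Moreover, since
$$\log|a+b|\le\log\max(|a|,\delta)+(|b|/\delta)^{1/2},$$
we have, for $\delta>0$,
$$L(f+h)\le\mathbb EL(f+\delta\zeta f_0)+C(\|Rh\|/\delta)^{1/2}.\tag{4}$$

*The value of a position.* A *plan* is defined like a walk, except that it may also use the moves $\delta f_0$ at price $\delta$, for rational $0<\delta\le1$. If $X$ is its sum and $\Pi$ its price, then (1) gives
$$\mathbb EK_D(X)\le AD^\theta(\mathbb E\Pi)^{1/2}+\mathbb E\Pi.\tag{5}$$
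For $1\le\lambda\le2$, put
$$U_\lambda(f)=\sup_{\rm plans}\mathbb E[L(f+X)-\lambda\Pi],\qquad G_\lambda=U_\lambda-L\ge0.$$

Write $s=\mathbb E\Pi$. Since $\|RX\|\le K_1(X)$, the expression under the supremum is at most $C+\log(\|f\|+A\sqrt s+s)-s$. The single move $f_0$ shows that $U_\lambda\ge-2$. So $U_\lambda$ is finite, and $G_1(f_0)\le\gamma$ for a constant $\gamma\ge1$.

Appending the move $\delta f_0$ to a plan and using (4), we get
$$U_\lambda(f+h)\le U_\lambda(f)+2\delta+C(\|Rh\|/\delta)^{1/2}.$$
Therefore
$$|U_\lambda(f+h)-U_\lambda(f)|\le C\|Rh\|^{1/3}\qquad(\|Rh\|\le1).\tag{6}$$

There are countably many moves, so $U_\lambda$ is the increasing limit of the Borel functions
$$U^0=L,\qquad U^{n+1}(f)=\sup_{\text{moves }v}\big[\mathbb EU^n(f+\zeta v)-\lambda\,{\rm price}(v)\big].$$
Monotone convergence and induction on the length of a plan give
$$\mathbb EU_\lambda(f+X)\le U_\lambda(f)+\lambda\,\mathbb E\Pi.\tag{7}$$

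*Successive improvement.* Put $\lambda_k=2-2^{-k}$. Starting from $f_0$, we construct $f_k$ such that
$$G_{\lambda_k}(f_k)\le\gamma4^{-k},\qquad\|f_{k+1}-f_k\|\le C2^{-k/4}.\tag{8}$$

Suppose $f_k$ is given. Write $\lambda=\lambda_{k+1}$ and $\eta=4^{-k-1}/C_1$, where the positive integer $C_1$ is fixed below. Choose a plan with
$$\mathbb E[L(f_k+X)-\lambda\Pi]\ge U_\lambda(f_k)-\eta\ge L(f_k)-\eta.$$
By (7), $\mathbb EG_\lambda(f_k+X)\le\eta$. The same plan satisfies
$$\mathbb E[L(f_k+X)-\lambda_k\Pi]\le L(f_k)+\gamma4^{-k}.$$
Subtracting, we find $\mathbb E\Pi\le4\gamma2^{-k}$.

By (5) and Markov's inequality, some outcome $X=g+h$ satisfies
$$G_\lambda(f_k+X)\le3\eta,\qquad\|g\|+D\|Rh\|\le CD^\theta2^{-k/2}.$$
Take $D=C_24^{6k}$, with $C_2$ large in terms of $C_1$ and the preceding constants. Then $\|Rh\|\le\eta^5$ and $\|g\|\le C2^{-k/4}$.

By (4) with $\delta=\eta^3$, there is $\omega$ of modulus one such that $f_{k+1}=f_k+g+\eta^3\omega f_0$ satisfies
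$$L(f_{k+1})\ge L(f_k+X)-C\eta.$$
By (6), $U_\lambda(f_{k+1})\le U_\lambda(f_k+X)+C\eta$. These last two constants come from (4) and (6) alone, so they do not depend on $C_1$ or $C_2$. For $C_1$ large enough we obtain $G_\lambda(f_{k+1})\le C_1\eta=4^{-k-1}$. This establishes (8).

*Conclusion.* By (8), $f_k$ converges to some $f$ with $\|f\|\le C$. Consider the plan consisting of the single move $v_j$. By (3), no term of $L$ decreases in expectation. Hence
$$\pi_j\log^+\frac1{|f_k(z_j)|}\le\mathbb EL(f_k+\zeta v_j)-L(f_k)\le2\pi_j+\gamma4^{-k}.$$
Letting $k\to\infty$ gives $|f(z_j)|\ge e^{-2}$ for every $j$, and Theorem 3 follows.

## 3. Spaces of weak cotype.

Let $q>2$ and let $E$ have weak cotype $q$. If $\|y_1\|\ge\dots\ge\|y_n\|$, the contraction principle gives $k^{1/q}\|y_k\|\le C\,\mathbb E\|\sum\varepsilon_jy_j\|$. Hence $E$ has cotype $q+1$, and
$$\sum_{j\le n}\|y_j\|\le Cn^{1/p}\,\mathbb E\Big\|\sum_{j\le n}\varepsilon_jy_j\Big\|.\tag{9}$$

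Take $r'=q+2$. By the Hahn–Banach theorem, we may suppose in proving (c) that $E$ is finite dimensional.

Fix a gauge $R$ and $D\ge1$. Let $u:\ell_{r'}^m\to E$ be the contraction whose adjoint is $R$. Duality gives
$$K_D(f)=\max_{a\in\mathcal A}|f(a)|,\qquad\mathcal A=S\cap\{ub:\|b\|\le D\}.$$

LEMMA 2. *There is $\Lambda\le CD^\theta$ such that $\mathbb EK_D(\sum\varepsilon_jh_j)\le\Lambda n^{1/p}$ for all $n$ and all $h_1,\dots,h_n\in S^*$.*

PROOF. Choose $a(\varepsilon)=ub(\varepsilon)\in\mathcal A$, with $\|b(\varepsilon)\|\le D$, such that
$$K_D\Big(\sum\varepsilon_jh_j\Big)=\sum\varepsilon_jh_j(a(\varepsilon)).$$
Let $V_z$ multiply the Walsh functions of degree $k$ by $z^k$. Consider the polynomial $\Phi(z)=V_za$, with values in $L_2(E)$.

For $-1\le z\le1$ we have $\|\Phi(z)\|\le1$. For complex $z$ with $|z|\le\rho=(r'-1)^{-1/2}$, Bonami's inequality gives, for scalar functions $\varphi$ of the signs,
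$$\|V_z\varphi\|_{L_{r'}}\le\|V_{z/\rho}\varphi\|_{L_2}\le\|\varphi\|_{L_{r'}}.$$
Applied to the coordinates of $b$, this yields $\|\Phi(z)\|\le D$.

Now apply the two constants theorem in the upper and lower halves of this disc. We get $\|\Phi(z)\|\le D^\theta$ on a smaller disc whose radius depends only on $q$. Hence $\|\Phi'(0)\|\le CD^\theta$.

Finally, $\Phi'(0)=\sum\varepsilon_ja_j$, where $a_j=\mathbb E[\varepsilon_ja]$. By (9),
$$\mathbb EK_D\Big(\sum\varepsilon_jh_j\Big)=\sum h_j(a_j)\le Cn^{1/p}D^\theta.$$

LEMMA 3. *Let $h_1,\dots,h_n\in S^*$ and $h_0=0$. Let $j_t\in\{0,\dots,n\}$ be chosen as in a walk, and let $N$ count the nonzero $j_t$. Then*
$$\mathbb EK_D\Big(\sum_t\zeta_th_{j_t}\Big)\le C\Lambda\,n^{1/p}(\mathbb EN/n)^{1/2}.$$

PROOF. Put $\mathcal B=\{(\operatorname{Re}h_j(a))_j:a\in\mathcal A\}\subset[-1,1]^n$. We shall expand its elements in sign vectors drawn from small sets.

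Let $F\subset\mathcal B$ lie in a cube of center $y$ and half-side $s$. Give $b\in F$ the label $+$ at $j$ if $b_j>y_j+s/2$, the label $-$ if $b_j<y_j-s/2$, and no label otherwise. Say that $F$ *shatters* $J$ if every sign pattern on $J$ occurs as the labels of some element. In that case Lemma 2 gives $|J|s/2\le\Lambda|J|^{1/p}$, that is,
$$|J|\le n(s_*/s)^q,\qquad s_*=2\Lambda n^{-1/q}.\tag{10}$$

Let ${\rm sh}(F)$ be the number of shattered sets. Let $F_j^\pm$ consist of the elements labelled $\pm$ at $j$. A set shattered by both $F_j^+$ and $F_j^-$ is shattered by $F$ both with and without $j$. Hence
$${\rm sh}(F)\ge{\rm sh}(F_j^+)+{\rm sh}(F_j^-).$$

We assign a sign vector $\sigma$ to each $b\in F$. Start with $H=F$. For $j=1,\dots,n$ in turn, predict the sign for which ${\rm sh}(H_j^\pm)$ is larger, taking $+$ in case of a tie.

- If $b$ has the opposite label at $j$, let $\sigma_j$ be that label and replace $H$ by $H_j^{\sigma_j}$.
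- Otherwise, let $\sigma_j$ be the prediction and keep $H$.

Each replacement at least halves ${\rm sh}(H)$, and $b$ always remains in $H$. So there are at most $\log_2{\rm sh}(F)$ replacements, and their positions determine $\sigma$.

Choose $0<\beta<1$ with $\alpha=\beta^2q>2$. For every $x>0$,
$$\log\sum_{i\le x}\binom ni\le Cn(x/n)^\beta.$$
Using this twice, together with (10), we see that at most $\exp(Cn(s_*/s)^\alpha)$ vectors $\sigma$ occur. Each $b$ lies in the cube of center $y+s\sigma/4$ and half-side $3s/4$.

Start with $\mathcal B$, and repeat this subdivision on every piece. With $s_k=(3/4)^k$, each $b\in\mathcal B$ then has an expansion
$$b=\tfrac14\sum_{k\ge0}s_k\sigma^{(k)},\qquad\sigma^{(k)}\in\Sigma_k\subset\{\pm1\}^n,$$
where
$$\log|\Sigma_k|\le Cn\min\{1,(s_*/s_k)^\alpha\}.$$

Let $\xi=\sum_t(\operatorname{Re}\zeta_t)e_{j_t}\in\mathbb R^n$, with $e_0=0$. For a sign vector $\sigma$ and $\tau>0$,
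$$\mathbb E\exp\big(\tau\langle\sigma,\xi\rangle-\tau^2N/2\big)\le1.$$
Summing over $\Sigma_k$, applying Jensen's inequality and optimizing $\tau$, we get
$$\mathbb E\max_{\sigma\in\Sigma_k}\langle\sigma,\xi\rangle\le(2\log|\Sigma_k|\,\mathbb EN)^{1/2}.$$
Since $\alpha>2$, summation over $k$ gives
$$\mathbb E\sup_{b\in\mathcal B}\langle b,\xi\rangle\le Cs_*(n\,\mathbb EN)^{1/2}.$$
The same bound holds for the imaginary parts of the $\zeta_t$. As $\mathcal A$ is invariant under multiplication by scalars of modulus one, the lemma follows.

PROOF OF THEOREM 1. *(a) implies (c).* Choose $h_j\in S^*$ with $h_j(x_j)=1$. Divide the indices into the nonempty blocks
$$I_k=\{j\le m:2^k\le j<2^{k+1}\}.$$
Put $n_k=|I_k|$ and $b_k=2^{k/p}w_{2^k}$. Then $\sum b_k\le2\sum j^{-1/q}w_j$, so by scaling it suffices to treat $\sum b_k=1$. For $j\in I_k$, put
$$z_j=x_j/w_{2^k},\qquad v_j=w_{2^k}h_j,\qquad\pi_j=b_k/n_k.$$

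If a walk makes $N_k$ moves in $I_k$, then Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathbb EK_D(M)\le CD^\theta\sum_kb_k(\mathbb EN_k/n_k)^{1/2}\le CD^\theta(\mathbb E\Pi)^{1/2}.$$
Theorem 3 now yields (c).

*(c) implies (d).* If the series converged, we could apply (c) to the normalized vectors $x_n-a$, with $w_n$ proportional to $\|x_n-a\|^{-1}$. The resulting $f$ would satisfy $\inf_n|f(x_n-a)|>0$.

*(d) implies (b).* If (b) fails, choose for each $k\ge1$ a family of $n_k$ unit vectors with
$$\max_{f\in S^*}\min_j|f(x_j)|\le4^{-k}n_k^{-1/p}.$$
Multiply this family by $2^kn_k^{1/p}$, and arrange all the resulting vectors in order of increasing norm. The origin is quasi-weakly adherent to this sequence. But the $k$-th family contributes at most $p2^{-k}$ to the series in (d), so that series converges.

*(b) implies (a).* By Junge [9], $E$ has weak cotype $q$ provided that
$$\sum\|y_k\|\le Cn^{1/p}\sup_{f\in S^*}\sum|f(y_k)|\tag{11}$$
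for every finite family in every $n$-dimensional subspace $F$.

Let $\mu$ be the probability measure giving $y_k/\|y_k\|$ a mass proportional to $\|y_k\|$. Put $t=\sup_{f\in S^*}\int|f(x)|\,d\mu(x)$. For each $f\in S^*$, the set
$$\{x\in F:|\operatorname{Re}f(x)|\le2t,\ |\operatorname{Im}f(x)|\le2t\}$$
has measure at least $1/2$.

These sets are intersections of four real half-spaces, so their VC dimension is at most $Cn$. By the $\varepsilon$-net theorem [14], some set of at most $Cn$ points of the support of $\mu$ meets all of them. Applying (b) to those points gives $t\ge cn^{-1/p}$, which is (11).

## 4. Banach lattices and the trace class.

For the rest of the paper, assume $\sum w_j^p=1$. Choose $h_j\in S^*$ with $h_j(x_j)=1$, and put
$$z_j=x_j/w_j,\qquad v_j=w_jh_j,\qquad\pi_j=w_j^p.$$
In this section we verify (1) with $r'=q+1$. We need the following form of the good-$\lambda$ inequality.

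LEMMA 4. *Let $Y=\sum\zeta_tc_t$ be a finite sum with bounded predictable scalar coefficients, and let $Q=\sum|c_t|^2$. For $\lambda\ge6$,*
$$\mathbb E\big[|Y|^2\,1_{\{|Y|>\lambda\sqrt Q\}}\big]\le Ce^{-\lambda^2/144}\,\mathbb EQ.$$

PROOF. Let $Y^*$ be the maximum modulus of the partial sums. Fix $s>0$, and stop just before $\sum|c_t|^2$ would exceed $(6s/\lambda)^2$. The first partial sum of the stopped process with modulus greater than $s$ has modulus at most $2s$. Azuma's inequality, applied from that time on, gives
$$\mathbb P\big(|Y|>3s,\ \sqrt Q\le6s/\lambda\big)\le4e^{-\lambda^2/144}\,\mathbb P(Y^*>s).$$

If $|Y|>\lambda\sqrt Q$, the event on the left occurs for every $s$ strictly between $|Y|/6$ and $|Y|/3$. Integrate against $2s\,ds$ and use Doob's inequality $\mathbb E(Y^*)^2\le4\,\mathbb EQ$.

PROOF OF THEOREM 2 (i). In a lattice of finite cotype,
$$\mathbb E\Big\|\sum\varepsilon_jy_j\Big\|\le C\Big\|\Big(\sum|y_j|^2\Big)^{1/2}\Big\|$$
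by [12, 1.d.6]. Together with cotype $q$ and the duality of square functions, this gives $\|(\sum|g_j|^2)^{1/2}\|\le C(\sum\|g_j\|^p)^{1/p}$ in $E^*$. Thus, for numbers $n_j\ge0$,
$$\Big\|\Big(\sum n_j|v_j|^2\Big)^{1/2}\Big\|\le C\Big(\sum\pi_jn_j^{p/2}\Big)^{1/p}\le C\Big(\sum\pi_jn_j\Big)^{1/2}.\tag{12}$$

Represent the ideal generated by $\sum|v_j|$ as a space of continuous functions. For a walk $M$, define pointwise
$$Q=\sum_t|v_{j_t}|^2,\qquad g=M\min\{1,\lambda\sqrt Q/|M|\},\qquad h=M-g,$$
with $g=0$ where $M=0$. By (12), $\mathbb E\|g\|\le C\lambda(\mathbb E\Pi)^{1/2}$.

Krivine's theorem [12, 1.f.14] states that an operator $R$ between Banach lattices satisfies
$$\Big\|\Big(\sum|Rf_i|^2\Big)^{1/2}\Big\|\le C\|R\|\,\Big\|\Big(\sum|f_i|^2\Big)^{1/2}\Big\|.$$
It applies to the random element $h$ by uniform approximation with simple functions. Using $r\le2$, then Lemma 4 at each point, and then (12), we obtain
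$$\mathbb E\|Rh\|\le\|(\mathbb E|Rh|^2)^{1/2}\|\le C\|(\mathbb E|h|^2)^{1/2}\|\le Ce^{-\lambda^2/288}(\mathbb E\Pi)^{1/2}.$$
The choice $\lambda^2=288\log(eD)$ proves (1), and Theorem 3 applies.

PROOF OF THEOREM 2 (ii). By approximation, it suffices to treat matrices of a fixed finite order, with constants independent of that order. Write $\|\cdot\|_s$ for the Schatten norms, and take $s=2/\theta$. We use the following known results.

- The trace class has cotype 2, and the norm $\|\cdot\|_s$ is uniformly smooth of power type 2 [16].
- Triangular truncation is bounded for $\|\cdot\|_s$ (Macaev's theorem).
- Complex interpolation between the upper triangular matrices with the norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ gives those with the norm $\|\cdot\|_s$, up to equivalence [17].
- For a contraction $R$ from a matrix algebra into $L_1$, there is a positive matrix $\phi$ of trace one such that
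$$\|Rh\|\le C\big(\|\phi^{1/2}h\|_2+\|h\phi^{1/2}\|_2\big).\tag{13}$$
This is a case of the non-commutative Grothendieck inequality [15].

Since $\ell_r$ embeds in $L_1$, inequality (13) applies to our gauge. We may take $\phi$ invertible and diagonal, with non-increasing entries. For upper triangular $h$, the second term in (13) is then at most the first.

Let $h$ be upper triangular, and put $B=C\|\phi^{1/s}h\|_s$. There is a bounded analytic function $F$ on the strip $0\le\operatorname{Re}z\le1$, with upper triangular values, such that
$$F(1/s)=\phi^{1/s}h,\qquad\|F(it)\|_\infty\le B,\qquad\|F(1+it)\|_1\le B.$$
It follows that $\|F(\frac12+it)\|_2\le B$.

Thus $K_D(\phi^{-z}F(z))$ is at most $B$ on $\operatorname{Re}z=0$, and at most $CDB$ on $\operatorname{Re}z=\frac12$. The three lines theorem gives
$$K_D(h)\le CD^\theta\|\phi^{1/s}h\|_s.$$
For lower triangular $h$, the same holds with $h\phi^{1/s}$ on the right. Splitting a walk into its two triangular parts, we get
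$$K_D(M)\le CD^\theta\big(\|\phi^{1/s}M\|_s+\|M\phi^{1/s}\|_s\big).$$

Uniform smoothness gives
$$\mathbb E\|\phi^{1/s}M\|_s^2\le C\,\mathbb E\sum_t\|\phi^{1/s}v_{j_t}\|_s^2\le C\,\mathbb E\Pi,$$
and likewise for $M\phi^{1/s}$. This proves (1), and Theorem 3 applies.

## 5. B-convex spaces.

In the last case we use jumps with heavier tails, which make the walk transient in the plane.

Let $E$ be B-convex and of cotype $q>2$. By Pisier's theorem [18], $E^*$ has type $p$. Hence it also has some finite cotype $s$. Fix $p<\alpha<2$, and let $\xi,\xi_1,\xi_2,\dots$ be independent copies of a rotation invariant $\alpha$-stable complex variable.

A *selection* is a finite sum $M=\sum_t\xi_tv_{j_t}$ in which no nonzero index occurs twice. Here $j_t$ is predictable for some filtration to which $(\xi_t)$ is adapted and in which $\xi_t$ is independent of the past. Let $a(\delta)$ be the supremum of $\mathbb E\|M\|$ over the selections in which each nonzero index occurs with probability at most $\delta$.

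LEMMA 5. *For $0<\delta\le1$, we have $a(\delta)\le C\delta^{1/s}$.*

PROOF. Evaluate $\mathbb E\|f+\sum_{j\in J}\xi_jv_j\|$ at the current sum $f$ of a selection and its current set $J$ of unused indices. This gives a martingale which dominates $\|f\|$. Since $E^*$ has type $p$ and $\mathbb E|\xi|^p<\infty$,
$$a(1)\le\mathbb E\Big\|\sum_j\xi_jv_j\Big\|\le C.$$
Also $a(\delta)\le\delta\,\mathbb E|\xi|\sum\|v_j\|$, so $Z=\sum_{l\ge1}a(1/l!)$ is finite.

Let $M$ be admissible for $a(\delta)$, and put $n=\lfloor1/\delta\rfloor$. Run independent copies $M^1,\dots,M^n$ one after another, multiplying them by independent signs. An index occurs at least $l$ times with probability at most $\binom nl\delta^l\le1/l!$. The $l$-th occurrences of all the indices form a selection. Hence $\mathbb E\|\sum\varepsilon_iM^i\|\le Z$.

By the cotype of $E^*$,
$$n^{1/s}\,\mathbb E\|M\|\le\mathbb E\Big(\sum_i\|M^i\|^s\Big)^{1/s}\le CZ.$$
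Thus $a(\delta)\le C\delta^{1/s}Z$. Choose $l_0$ with $C\sum_{l>l_0}(l!)^{-1/s}\le\frac12$. Then $Z\le l_0a(1)+Z/2$, so $Z\le C$, and the lemma follows.

PROOF OF THEOREM 2 (iii). The function $|y|^{\alpha-2}$ is a multiple of the Green function of the planar $\alpha$-stable process. Hence, for $\tau>0$, the function
$$\psi(y)=\min\{1,(\tau/|y|)^{2-\alpha}\}$$
satisfies $\mathbb E\psi(y+b\xi)\le\psi(y)$ for all complex $y$ and $b$. As $\xi$ has a bounded density, we can choose $\tau$, depending only on $\alpha$, so that $\mathbb E\psi(y+\xi)\le\frac12$ for all $y$.

Start with $f=0$. As long as $|f(z_j)|\le\tau$ for some $j$, take the least such $j$ and add $\xi v_j$ to $f$, using a new copy of $\xi$.

For each $j$, the process $\psi(f(z_j))$ is a nonnegative supermartingale. After a move at $j$, its conditional expectation is at most $\frac12$. A further move at $j$ requires it to reach $1$. Therefore $j$ is used at least $l$ times with probability at most $2^{1-l}$. In particular, the procedure stops almost surely.

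Group the moves made up to a fixed time according to their occurrence number $l$. Lemma 5 and Fatou's lemma show that the final functional satisfies
$$\mathbb E\|f\|\le\sum_{l\ge1}a(2^{1-l})\le C.$$
So some outcome has $\|f\|\le C$ and $|f(x_j)|>\tau w_j$ for all $j$. The functional $f/\tau$ is the one required.

## Notes and References

Ball proved the plank theorem with constant one under $\sum w_j<1$ in every space [2], and under $\sum w_j^2\le1$ in complex Hilbert space [3]. Nazarov [5], extending [19], treated unit vectors of $L_1$ under an additional Bessel inequality. His theorem also holds for real scalars. Theorem 2 removes that hypothesis for complex scalars. These are indispensable, since $n$ equally spaced directions in the real plane give the value $O(1/n)$ in (b).

Kadets [4] applied Ball's theorems to weak cluster points, and Shkarin [6] studied such criteria in linear dynamics. Under a cotype hypothesis, Kadets obtained $\sum\|x_n\|^{-p}=\infty$ from a weighted weak convergence to zero, which is a stronger assumption than quasi-weak adherence. He also showed that, in every infinite dimensional space, positive numbers with $\sum a_n^{-2}=\infty$ are the norms of a sequence clustering weakly at zero. The condition in Theorem 2 is therefore exact for $L_1$ and the trace class.

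We have not proved the single-functional conclusion of Theorem 2 for an arbitrary space of cotype $q$. In that generality, Theorem 1 gives the Lorentz condition (c) for $q>2$, and every exponent below 2 for $q=2$. Our constants are not claimed to be sharp.

Maximizing a product of linear forms is the method of [7]. The successive corrections in §2 are in the spirit of [19] and of the Borwein–Preiss variational principle. Lemma 2 adapts Pisier's estimates of the Rademacher projection. The prediction procedure in Lemma 3 is taken from [13], and Lemma 4 is the argument of Burkholder and Gundy. The triangular splitting relative to a density follows an idea of Junge and Parcet [20].

[1] H. Nikaidô, On a minimax theorem and its applications to functional analysis, J. Math. Soc. Japan, 5 (1953).

[2] K. Ball, The plank problem for symmetric bodies, Invent. Math., 104 (1991).

[3] K. Ball, The complex plank problem, Bull. London Math. Soc., 33 (2001).

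[4] V. Kadets, Weak cluster points of a sequence and coverings by cylinders, arXiv:math/0312131.

[5] F. Nazarov, The Bang solution of the coefficient problem, St. Petersburg Math. J., 9 (1998).

[6] S. Shkarin, Non-sequential weak supercyclicity and hypercyclicity, J. Funct. Anal., 242 (2007).

[7] O. Ortega-Moreno, The complex plank problem, revisited, arXiv:2111.03961; A. Glazyrin, R. Karasev and A. Polyanskii, Extensions of polynomial plank covering theorems, arXiv:2211.10886.

[8] V. Mascioni, On weak cotype and weak type in Banach spaces, Note Mat., 8 (1988).

[9] M. Junge, Cotype and summing properties in Banach spaces, arXiv:math/9312206.

[10] M. Talagrand, Cotype and $(q,1)$-summing norm in a Banach space, Invent. Math., 110 (1992).

[11] J. Diestel, H. Jarchow and A. Tonge, Absolutely Summing Operators (1995).

[12] J. Lindenstrauss and L. Tzafriri, Classical Banach Spaces II (1979).

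[13] N. Alon, S. Hanneke, R. Holzman and S. Moran, A theory of PAC learnability of partial concept classes, FOCS (2021).

[14] D. Haussler and E. Welzl, $\varepsilon$-nets and simplex range queries, Discrete Comput. Geom., 2 (1987).

[15] U. Haagerup, The Grothendieck inequality for bilinear forms on $C^*$-algebras, Adv. Math., 56 (1985).

[16] N. Tomczak-Jaegermann, The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$, Studia Math., 50 (1974).

[17] G. Pisier, Interpolation between $H^p$ spaces and non-commutative generalizations I, Pacific J. Math., 155 (1992).

[18] G. Pisier, Holomorphic semi-groups and the geometry of Banach spaces, Ann. of Math., 115 (1982).

[19] K. de Leeuw, J.-P. Kahane and Y. Katznelson, Sur les coefficients de Fourier des fonctions continues, C. R. Acad. Sci. Paris, 285 (1977).

[20] M. Junge and J. Parcet, Rosenthal's theorem for subspaces of noncommutative $L_p$, Duke Math. J., 141 (2008).
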